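\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ALO}{R_{\mathrm{ALO}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mSigma}{\bm{\Sigma}}
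\newcommand{\mOmega}{\bm{\Omega}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{PhaseALO: Unbiased approximate leave-one-out\\ from four Jacobian--vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate leave-one-out (ALO) estimates the out-of-sample risk of a model by averaging nonlinear functions of the diagonal of its $n\times n$ Jacobian. Randomized methods read this diagonal through a few Jacobian--vector products, and the nonlinearity turns their noise into a bias that does not shrink with $n$. We show that the bias can be removed completely. For smooth risk functions and leverages bounded away from one, four products give an exactly unbiased estimate of ALO with standard deviation $O(n^{-1/2})$, with no distributional assumption on the data. The method uses complex probes with heavy-tailed amplitudes, applies to arbitrary matrices, and extends to multi-class models. We determine the minimax error from $m$ adaptive products at every level of smoothness, which shows that this rate is optimal. We also prove that the usual probes cannot achieve it: no post-processing of a fixed number of Rademacher probes attains any polynomial rate, even for ridge regression.
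\end{abstract}

\section{Introduction}

To choose among fitted models we have to estimate how each will perform on new data, and we would like the estimate to cost little more than the fit. In high dimensions the standard tools do not offer both accuracy and speed. Leave-one-out cross-validation (LOO) has error of order $n^{-1/2}$ for a broad class of regularized models \citep{zou}, but it takes $n$ fits. Five-fold cross-validation takes five, but it evaluates models trained on $80\%$ of the data, whose risk can differ by a constant from that of the full fit.

Approximate leave-one-out (ALO) replaces the refits by a formula involving the diagonal of the Jacobian of the predictions \citep{rad}. Forming this Jacobian is expensive, whereas multiplying it by a vector takes a single linear solve. The RandALO method of \citet{nobel} therefore estimates the diagonal from $m$ products with random sign vectors, substitutes the result into the formula, and extrapolates in $1/m$. It performs very well in their experiments with $m$ around $50$.

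What a bounded number of products can guarantee has remained unclear. Each estimated diagonal entry has noise of order $m^{-1/2}$, however large $n$ is. The formula is nonlinear, so this noise does not average out, and linear extrapolation cancels only the first term of the resulting bias. It would seem that $m$ has to grow with $n$ if we are to keep the accuracy of LOO.

In this work, we show that $m=4$ is enough. Our estimator, PhaseALO, has expectation exactly equal to ALO on the given dataset, and its variance is $O(1/n)$. The gain comes from changing the probe vectors. Table~\ref{tab} shows that it cannot be had by better post-processing of random signs.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Quantity to be estimated & Rademacher probes & Unrestricted probes\\
\midrule
LOO squared error of ridge regression & $\Omega(\log n)$ & $4$ suffice\\
Diagonal sum with smoothness $s>1$ & $\Omega(n^{1/s}/\log^2 n)$ & $4$ suffice\\
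Lipschitz diagonal sum & $n^{1-o(1)}$ & $\Theta(\log^2 n)$\\
\bottomrule
\end{tabular}
\caption{Number of products needed for worst-case mean squared error $O(1/n)$, allowing arbitrary post-processing. The problem classes are defined in Section~\ref{sec:opt}.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We give an explicit unbiased estimator of $\frac1n\sum_i f_i(A_{ii})$ from four products with an arbitrary matrix $\mA$. For smooth $f_i$ and bounded row norms, its variance is $O(1/n)$ (Theorem~\ref{thm:main}).
\item We deduce that four linear solves compute ALO to statistical precision (Corollary~\ref{cor:alo}). For $q$ outputs, $4q$ solves suffice (Corollary~\ref{cor:multi}), which supplies the multi-class randomized estimator asked for by \citet{nobel}.
\item For squared error, we give a second unbiased estimator whose relative variance stays bounded as the leverages approach one (Theorem~\ref{thm:lev}).
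\item We find the minimax error of adaptive algorithms for every H\"older class (Theorem~\ref{thm:minimax}), and we show that a fixed number of Rademacher probes gives no polynomial rate (Theorem~\ref{thm:rad}).
\end{enumerate}

\subsection{Related work}

The statistical accuracy of ALO is by now well studied. \citet{rad} proved its consistency in high dimensions, \citet{lin} treat blockwise non-smooth penalties, and \citet{bellec1,bellec2} shows that it is within $O(n^{-1/2})$ of LOO for Gaussian designs and general strongly convex penalties. These results assume that the diagonal is computed exactly. For Gaussian designs the diagonal can be replaced by a trace \citep{bellec1}, but this shortcut fails in general when the leverages are unequal. For the randomized method, \citet{nobel} prove a central limit theorem for the noise in individual entries under an elliptical design. They do not bound the error of the final risk estimate.

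In numerical linear algebra, one product estimates the normalized trace of a matrix of bounded norm with variance $O(1/n)$ \citep{hutchinson}; see \citet{wimmer} for lower bounds on trace estimation. The diagonal estimator of \citet{bekas} has been analyzed and refined by \citet{baston}, \citet{dharangutte}, and \citet{epperly}. Recovering the diagonal itself to vanishing error takes a growing number of products \citep{amsel}. Random projections are also used to approximate leverages \citep{spielman}, and \citet{kline} correct the first-order bias that this causes in leave-out estimators. To our knowledge, no earlier method estimates general smooth functions of the diagonal without bias, at the rate of trace estimation, from a fixed number of products.

Our construction draws on two ideas from elsewhere. One is the use of complex noise to cancel measurement error \citep{stefanski}, a relative of the extrapolation method of \citet{cook}. The other is the removal of bias by randomizing the precision of a simulation \citep{rhee,blanchet}. Applied entry by entry, the latter would need as many products as the largest of $n$ unbounded random sample sizes. We encode each entry's precision in its probe amplitude, so that all precisions share one product, and we then have to control the interference between entries. Random phases of unit modulus have been used to reduce variance in trace estimation \citep{iitaka}. Our lower bounds use the Gaussian conditioning argument of \citet{simchowitz}, which leads to a sampling problem like that of \citet{wang}, and moment matching as in \citet{cai}.

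\section{Approximate leave-one-out as a diagonal sum}

Let $\widehat\vbeta$ minimize $\sum_{i=1}^n\ell(y_i,\vx_i^\top\vbeta)+r(\vbeta)$ for a convex loss $\ell$ and a convex regularizer $r$. Let $\mX\in\R^{n\times p}$ have rows $\vx_i^\top$ and let $\hat y_i=\vx_i^\top\widehat\vbeta$. Write $\ell_i'$ and $\ell_i''$ for the derivatives of $\ell(y_i,\cdot)$ at $\hat y_i$, and set $\mH=\operatorname{diag}(\ell_i'')$.

The regularizer enters ALO through a curvature matrix $\mG\succeq 0$ and an orthonormal basis $\mN$ of the subspace in which the fit is free to move. For smooth $r$, these are $\mG=\nabla^2r(\widehat\vbeta)$ and $\mN=\mI$. For the lasso, $\mG=0$ and $\mN$ selects the active coordinates. Theorem~2 of \citet{nobel} covers many other penalties. Assuming that the inverse exists, define
\[
\mQ=\mN\big(\mN^\top(\mX^\top\mH\mX+\mG)\mN\big)^{-1}\mN^\top
\qquad\text{and}\qquad
\mA=\mX\mQ\mX^\top .
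\]
The normalized Jacobian of the predictions is $\widetilde\mJ=\mA\mH$, and its diagonal entries are the leverages. A product with $\mA$ costs one linear solve. When $\mH$ is invertible, it is the Jacobian--vector product $\mA\vv=\widetilde\mJ(\mH^{-1}\vv)$.

For a risk function $\phi$, the ALO estimate is
\begin{equation}\label{eq:alo}
\ALO=\frac1n\sum_{i=1}^n\phi(y_i,\tilde y_i),
\qquad
\tilde y_i=\hat y_i+\ell_i'\,\frac{A_{ii}}{1-\ell_i''A_{ii}} .
\end{equation}
It equals LOO in ridge regression. After the fit, everything in \eqref{eq:alo} is known except the $A_{ii}$. Our task is therefore to estimate a \emph{diagonal sum}
\begin{equation}\label{eq:sum}
F(\mA)=\frac1n\sum_{i=1}^n f_i(A_{ii}),
\end{equation}
with known functions $f_i$, from products $\vv\mapsto\mA\vv$. We always count products with real vectors, so a complex probe counts as two. Unless stated otherwise, the data are fixed and expectations are over the randomness of the algorithm.

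\section{Unbiased estimation of diagonal sums}

We use two complex probes $\vw_1,\vw_2\in\mathbb{C}^n$ with entries $w_{ik}=e^{\ii\theta_{ik}}/T_{ik}$. The phases $\theta_{ik}$ are uniform on $[0,2\pi)$, the $T_{ik}$ have density $3t^2$ on $(0,1)$, and all are independent. From the products we form
\begin{equation}\label{eq:obs}
\mu_{ik}=\re\frac{(\mA\vw_k)_i}{w_{ik}}
\qquad\text{and}\qquad
\eta_{ik}=\frac1{T_{ik}}\im\frac{(\mA\vw_k)_i}{w_{ik}} .
\end{equation}
The first is a noisy estimate of $A_{ii}$. The second is pure noise, because $A_{ii}$ is real. Define
\begin{equation}\label{eq:weights}
\lambda(\eta,\eta')=\min\Big\{1,\max\Big\{0,\frac{1+|\eta'|-|\eta|}{2}\Big\}\Big\},
\qquad
\Gamma(\eta,\eta')=\eta\int_0^\eta\lambda(u,\eta')\dd u ,
\end{equation}
and note that $\lambda(\eta,\eta')+\lambda(\eta',\eta)=1$. Writing $k'=3-k$, our estimator is $\hat F=\frac1n\sum_i\psi_i$, where
\begin{equation}\label{eq:psi}
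\psi_i=\sum_{k=1}^2\Big[\lambda(\eta_{ik},\eta_{ik'})\,f_i(\mu_{ik})-\frac{1-T_{ik}^3}{3T_{ik}}\,\Gamma(\eta_{ik},\eta_{ik'})\,f_i''(\mu_{ik})\Big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mA$ be any real $n\times n$ matrix, and let $\sigma_i^2=\sum_{j\ne i}A_{ij}^2$. Suppose that $f_i\in C^3(\R)$, and that $f_i$ and its first three derivatives are bounded in absolute value by $b_i$. Then $\hat F$, which uses four products with $\mA$, satisfies
\[
\E\hat F=F(\mA)
\qquad\text{and}\qquad
\Var\hat F\le\frac{900}{n^2}\sum_{i=1}^n b_i^2(1+2\sigma_i)^6 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Integration by parts in the phase shows that $\psi_i$ has mean $f_i(A_{ii})$ even after conditioning on all probe entries outside coordinate $i$. As a result, the covariance of $\psi_i$ and $\psi_j$ is controlled by how much they change when $A_{ij}$ and $A_{ji}$ are set to zero. It is of order $A_{ij}^2+A_{ji}^2$, and the sum of these terms is controlled by the row norms. Appendix~\ref{app:main} gives the full proof, in a form that needs only slightly more than one derivative.
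\end{proof}

The matrix need not be symmetric or random, and its noise need not be approximately Gaussian. We now explain the two parts of \eqref{eq:psi}.

\subsection{Removing the bias: Random phases and amplitudes}

Consider one probe and one coordinate, and let $d=A_{ii}$. Then
\[
\frac{(\mA\vw)_i}{w_i}=d+T(\rho+\ii\eta),
\qquad
\rho+\ii\eta=e^{-\ii\theta}\sum_{j\ne i}A_{ij}w_j .
\]
Given the other coordinates, $(\rho,\eta)$ is uniform on a circle and independent of $T$. The plug-in estimate at noise level $t$ has mean $h(t)=\E f(d+t\rho)$, and we want $h(0)$. The derivative $h'(t)$ involves the unobserved $\rho$, but integrating by parts around the circle exchanges it for the observed $\eta$:
\[
h'(t)=\E[\rho f'(d+t\rho)]=t\,\E[\eta^2f''(d+t\rho)] .
\]
One observation thus estimates both $h$ and $h'$ at its own noise level. Since this level is random, it also estimates integrals of $h'$, and
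\begin{equation}\label{eq:oneprobe}
f(d)=\E h(T)-\int_0^1(1-t^3)h'(t)\dd t=\E\Big[f(\mu)-\frac{1-T^3}{3T}\,\eta^2f''(\mu)\Big].
\end{equation}
This identity replaces extrapolation, and it has no remainder.

\subsection{Controlling the variance: Preferring the quieter probe}

Identity \eqref{eq:oneprobe} relies on occasional large amplitudes, and these are noise for the other coordinates. Our amplitudes have a finite second moment but an infinite fourth moment, so $\eta^2$ has infinite variance.

The second probe deals with this. At each coordinate, $\lambda$ shifts the weight to the probe with less observed noise. Carrying $\lambda$ through the integration by parts replaces $\eta^2$ by $\Gamma(\eta,\eta')$, which is at most $|\eta|(1+|\eta'|)$. This is a product of independent factors, so second moments suffice. Since the two weights sum to one, no bias is introduced. Algorithm~\ref{alg} collects the steps.

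\begin{algorithm}[h]
\caption{Estimate a diagonal sum from four products}\label{alg}
\begin{algorithmic}[1]
\Procedure{PhaseALO}{$\mA\in\R^{n\times n}$, $f_1,\dots,f_n$}
\State Sample $\theta_{ik}\sim\mathrm{Uniform}[0,2\pi)$ and $U_{ik}\sim\mathrm{Uniform}(0,1)$ for $i\in[n]$ and $k\in\{1,2\}$.
\State $T_{ik}\gets U_{ik}^{1/3}$ and $w_{ik}\gets e^{\ii\theta_{ik}}/T_{ik}$.
\State $\mA\vw_k\gets\mA\re\vw_k+\ii\mA\im\vw_k$. \Comment{Four real products.}
\State Compute $\mu_{ik}$ and $\eta_{ik}$ by \eqref{eq:obs}, and $\psi_i$ by \eqref{eq:psi}. \Comment{$O(n)$ further work.}
\State \textbf{return} $\frac1n\sum_i\psi_i$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Computing risk estimates}

To apply Theorem~\ref{thm:main} to \eqref{eq:alo}, we only need to cut off the pole at leverage one.

\begin{corollary}\label{cor:alo}
Suppose that known constants $c\ge1$ and $\delta\in(0,1)$ satisfy $\|\mA\|\le c$, $\ell_i''\le c$, and $\tilde J_{ii}\le1-\delta$ for all $i$. Let $\phi$ be $C^3$ in its second argument, and let
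\[
b_i=\max_{1\le k\le3}\ \sup_{|u|\le4c/\delta}\big|\partial_u^k\phi(y_i,\hat y_i+\ell_i'u)\big| .
\]
For every $m\ge4$, there is an estimator $\hat R$ that uses at most $m$ products and satisfies
\[
\E\hat R=\ALO
\qquad\text{and}\qquad
\Var\hat R\le\frac{C(c,\delta)}{nm}\cdot\frac1n\sum_{i=1}^nb_i^2 .
\]
\end{corollary}

\begin{proof}
The interval $\{x\in[0,c]:\ell_i''x\le1-\delta\}$ contains $A_{ii}$. Let $u_i(x)$ be $x/(1-\ell_i''x)$ times a smooth $[0,1]$-valued cutoff that equals one on this interval and vanishes beyond distance $\delta/(2c)$ from it. The denominator is at least $\delta/2$ on the support. Hence $|u_i|\le4c/\delta$, and the first three derivatives of $u_i$ are bounded in terms of $c$ and $\delta$. Apply Theorem~\ref{thm:main} to $f_i(x)=\phi(y_i,\hat y_i+\ell_i'u_i(x))-\phi(y_i,\hat y_i)$, add back $\frac1n\sum_i\phi(y_i,\hat y_i)$, and average $\lfloor m/4\rfloor$ independent runs.
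\end{proof}

For the loss $\frac12(y-z)^2$ we can always take $c=1$, and squared error gives $b_i\le C(\delta)(y_i-\hat y_i)^2$. When $\ell$ and $\phi$ are both the logistic loss, $b_i\le1$. Strong convexity supplies the constants $c$ and $\delta$. Indeed, suppose that $\ell_i''\le1$ and $\mG\succeq\nu n\mSigma\succ0$, and take any $c\ge\max\{1,\|\mX\mSigma^{-1/2}\|^2/(\nu n)\}$. Then $\mQ\preceq(\nu n\mSigma)^{-1}$ gives $\|\mA\|\le c$, and the Sherman--Morrison formula gives $1-\tilde J_{ii}\ge1/(1+c)$.

Unbiasedness lets statistical guarantees for exact ALO pass to $\hat R$. If $R$ is any function of the data, such as LOO or the true conditional risk, then
\[
\E[(\hat R-R)^2\mid\text{data}]=(\ALO-R)^2+\Var\hat R .
\]
As an example, take elastic-net logistic regression scored by the logistic loss, with standard Gaussian rows, single-index responses, $p=O(n)$, and ridge parameter $\nu n$ for a fixed $\nu>0$. In this setting \citet[Theorem~7.1 and Proposition~6.1]{bellec2} shows that $\E|\ALO-R_{\mathrm{LOO}}|=O(n^{-1/2})$. A fixed $c$ is valid with probability tending to one, so four linear solves give $\hat R=R_{\mathrm{LOO}}+O_P(n^{-1/2})$.

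Next consider a model with $q$ outputs $\widehat\vy_i=\mX_i\widehat\vbeta$, loss gradients $\vg_i$, and loss Hessians $\mH_i$. Now $\mA$ has $q\times q$ blocks $\mA_{ij}=\mX_i\mQ\mX_j^\top$. By the Woodbury identity, one Newton step toward the leave-one-out fit gives the prediction $\widehat\vy_i+(\mI-\mA_{ii}\mH_i)^{-1}\mA_{ii}\vg_i$. Suppose that $\phi$ is smooth and that $\mA_{ii}$ lies in a known compact set on which this inverse exists. After a cutoff, each term of ALO is then a smooth, compactly supported function of a diagonal block.

\begin{corollary}\label{cor:multi}
Let $\Phi_i\colon\R^{q\times q}\to\R$ be smooth and compactly supported, with Fourier representation $\Phi_i(\mM)=\int e^{\ii\langle\mOmega,\mM\rangle}\hat\Phi_i(\mOmega)\dd\mOmega$. Set
\[
b_i=\int(1+\|\mOmega\|_F)^3|\hat\Phi_i(\mOmega)|\dd\mOmega,
\qquad
\sigma_i^2=\sum_{j\ne i}\|\mA_{ij}\|_F^2 .
\]
Then $4q$ products give an unbiased estimator of $\frac1n\sum_i\Phi_i(\mA_{ii})$ with variance at most $901\,n^{-2}\sum_ib_i^2(1+2\sigma_i)^6$.
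\end{corollary}

\begin{proof}
Draw independent $\mOmega_i$ with densities $(1+\|\mOmega\|_F)^3|\hat\Phi_i(\mOmega)|/b_i$, and define
\[
a_{ij}=\frac{\langle\mOmega_i,\mA_{ij}\rangle}{\|\mOmega_i\|_F},
\qquad
f_i(x)=\frac{b_i\cos\big(\|\mOmega_i\|_F\,x+\arg\hat\Phi_i(\mOmega_i)\big)}{(1+\|\mOmega_i\|_F)^3} .
\]
The variables $f_i(a_{ii})$ are independent, are bounded by $b_i$, and have means $\Phi_i(\mA_{ii})$. For $\vv\in\R^n$, multiplying $\mA$ by the $q$ columns of $\vv\otimes\mI_q$ gives every $\sum_j\mA_{ij}v_j$, and hence the product of $(a_{ij})$ with $\vv$. Apply Theorem~\ref{thm:main} to $(a_{ij})$ conditionally on the $\mOmega_i$, and use the law of total variance.
\end{proof}

\subsection{Leverages near one}

The constant in Corollary~\ref{cor:alo} grows as $\delta\to0$, and \citet{nobel} observe that RandALO also deteriorates in this regime. For squared error we can avoid the leverage bound altogether. We perturb the regularizer along with the labels, as in the Gaussian sampler of \citet{papandreou}.

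\begin{theorem}\label{thm:lev}
Let $\ell(y,z)=\frac12(y-z)^2$ and $\phi(y,z)=(y-z)^2$, and assume only that $A_{ii}<1$ for all $i$. For $m\ge9$, draw independent standard Gaussian vectors $\vg_k\in\R^n$ and $\vg_k'\in\R^p$, and use $m$ linear solves to compute
\[
\vu_k=\vg_k-\mX\mQ(\mX^\top\vg_k+\mG^{1/2}\vg_k'),
\qquad
\hat R=\frac{(m-2)(m-4)}{n}\sum_{i=1}^n\frac{(y_i-\hat y_i)^2}{\big(\sum_{k=1}^m u_{ik}^2\big)^2} .
\]
Then $\E\hat R=\ALO$ and
\[
\Var\hat R\le\frac{8(m-5)}{(m-6)(m-8)}\,\min\Big\{\ALO^2,\ \frac1{n^2}\sum_{i=1}^n\frac{(y_i-\tilde y_i)^4}{1-A_{ii}}\Big\}.
\]
\end{theorem}

\begin{proof}
Since $\mQ(\mX^\top\mX+\mG)\mQ=\mQ$, the covariance of $\vu_k$ is $\mI-2\mA+\mA=\mI-\mA=:\mM$. Thus $\mathbf{z}_i=M_{ii}^{-1/2}(u_{i1},\dots,u_{im})$ is standard Gaussian. Let $e_i=y_i-\tilde y_i=(y_i-\hat y_i)/M_{ii}$ and $\Psi(\mathbf{z})=(m-2)(m-4)\|\mathbf{z}\|^{-4}$, so that $\hat R=\frac1n\sum_ie_i^2\Psi(\mathbf{z}_i)$. The inverse moments of $\chi_m^2$ give $\E\Psi=1$ and $\Var\Psi=8(m-5)/((m-6)(m-8))$.

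The function $\Psi$ is even, so its Hermite expansion has no term of degree one. Therefore
\[
\Var\hat R\le\frac{\Var\Psi}{n^2}\sum_{i,j}a_ia_jM_{ij}^2,
\qquad a_i=\frac{e_i^2}{M_{ii}} .
\]
The first bound follows from $M_{ij}^2\le M_{ii}M_{jj}$. The second follows from $a_ia_j\le(a_i^2+a_j^2)/2$ and $\sum_jM_{ij}^2\le M_{ii}$, which holds because $0\preceq\mM\preceq\mI$.
\end{proof}

For the lasso $\mG=0$, and these solves are ordinary Jacobian--vector products.

\section{Optimality}\label{sec:opt}

We now compare PhaseALO with all algorithms that access $\mA$ through $m$ products, including randomized and adaptive ones. Let $\mathcal{A}$ be the set of symmetric $n\times n$ matrices with spectrum in $[\frac14,\frac34]$. Each is the Jacobian of a well-conditioned ridge regression, namely the one with $\mX=(\mA(\mI-\mA)^{-1})^{1/2}$ and $\mG=\mI$. We consider two problems.

\paragraph{H\"older functions.}
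For $s>0$ and $k=\lceil s\rceil-1$, let $\mathcal{F}_s$ consist of the functions with $|f|,\dots,|f^{(k)}|\le1$ and $|f^{(k)}(x)-f^{(k)}(y)|\le|x-y|^{s-k}$. Thus $s=1$ is the Lipschitz class. Define
\[
\mathcal{E}_s(n,m)=\sup_{f_1,\dots,f_n\in\mathcal{F}_s}\ \inf_{\hat F}\ \sup_{\mA\in\mathcal{A}}\ \E\big(\hat F-F(\mA)\big)^2 ,
\]
where the infimum is over algorithms that use at most $m$ products.

\paragraph{Ridge regression.}
The algorithm is given the labels $\vy=\mathbf{1}$ and the fit $\widehat\vy=\mA\vy$, and it must estimate the exact LOO error $\frac1n\sum_i(y_i-\hat y_i)^2/(1-A_{ii})^2$. Let $\mathcal{E}_{\mathrm{ridge}}(n,m)$ be the minimax mean squared error over those $\mA\in\mathcal{A}$ for which $\frac1n\sum_i(y_i-\hat y_i)^4\le1$.

\begin{theorem}\label{thm:minimax}
Fix $s>0$ and $\alpha\in(0,1)$. For all sufficiently large $n$ and all $5\le m\le n^\alpha$,
\[
\mathcal{E}_{\mathrm{ridge}}(n,m)\asymp\frac1{nm}
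\qquad\text{and}\qquad
\mathcal{E}_s(n,m)\asymp
\begin{cases}
1/(nm), & s>1,\\
(\log n)^2/(nm), & s=1,\\
1/(n^sm), & s<1,
\end{cases}
\]
with constants depending only on $s$ and $\alpha$. The upper bounds are attained by unbiased, non-adaptive estimators. For ridge regression and for $s>1$, the statement also holds for $m=4$.
\end{theorem}

\begin{proof}[Proof sketch]
For the upper bounds, we mollify $f_i$ at the noise level of each observation and match the amplitude distribution to the smoothness. For the lower bounds, we hide a diagonal matrix under a Gaussian Wigner matrix. A common shift of the diagonal gives every case but $s=1$. For that case we perturb a Cantor distribution at $\log n$ scales. The effects on $F$ add up, while the information in the products stays comparable to that of a single scale. The details are in Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

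Smooth diagonal sums can thus be estimated at the rate that Hutchinson's method achieves for the trace. A bounded number of products gives error $O(n^{-1/2})$ over $\mathcal{F}_s$ if and only if $s>1$.

Finally, let $\mathcal{E}^{\pm}_s$ and $\mathcal{E}^{\pm}_{\mathrm{ridge}}$ be the minimax errors when the $m$ probes must be independent Rademacher vectors. The post-processing is arbitrary, so this covers RandALO and extrapolation of any order.

\begin{theorem}\label{thm:rad}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] For fixed $s>0$ and $\alpha\in(0,1)$, and all $1\le m\le n^\alpha$, we have $\mathcal{E}_s^{\pm}(n,m)\ge c_s(m\log^2n)^{-s}$ with $c_s>0$.
\item[(b)] For fixed $\gamma\in(0,1]$, there is $c_\gamma>0$ such that $\mathcal{E}_{\mathrm{ridge}}^{\pm}(n,m)\ge n^{-\gamma}$ whenever $1\le m\le c_\gamma\log n$.
\end{enumerate}
\end{theorem}

Random signs measure every diagonal entry with the same bounded precision, so recovering $F$ from them requires a Gaussian deconvolution. Appendix~\ref{app:lower} turns this observation into a proof.

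\section{Discussion}

We have shown that four linear solves compute ALO without bias and with an error of the same order as the statistical error of LOO. The individual diagonal entries remain poorly estimated. Unequal probe amplitudes and the noise observed in the imaginary part are nevertheless enough to correct their average exactly.

Our results concern rates. We have not optimized the constants or run experiments, and at moderate $n$ a biased method such as RandALO may well have smaller error. For non-smooth risks the guarantees are weaker. Misclassification error, for example, has to be smoothed, which adds a bias of at most the fraction of ALO predictions inside the smoothing window.

Three questions remain open. We do not know whether fewer than four products give variance $O(1/n)$ for every matrix. We do not know whether the leverage bound can be removed for general risks, as it is for squared error. Lastly, the constants in Corollary~\ref{cor:multi} may grow quickly with $q$, and better ones would be needed for models with many classes.

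\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a version in which $f_i$ may be replaced by a smoother function $f_{i,t}$ at noise level $t$. A dot denotes $\partial_t$ and a prime on a function denotes $\partial_x$.

\begin{theorem}\label{thm:general}
Let $\omega\colon(0,1]\to(0,\infty)$ be measurable, with $B=\int_0^1\omega(t)t^{-2}\dd t<\infty$. For each $i$, let $f_{i,t}(x)$ be continuous on $[0,1]\times\R$, with $f_{i,0}=f_i$. Suppose that for $t>0$ the following derivatives exist, are jointly continuous, and satisfy
\begin{equation}\label{eq:family}
|f_{i,t}|,\ t|f_{i,t}'|\le b_i,
\qquad
t|\dot f_{i,t}|,\ t^2|\dot f_{i,t}'|,\ t^2|f_{i,t}''|,\ t^3|f_{i,t}'''|\le b_i\,\omega(t).
\end{equation}
Then for every real matrix $\mA$, four non-adaptive products give an unbiased estimator of $F(\mA)$ with variance at most $100(1+2B)^2n^{-2}\sum_ib_i^2(1+2\sigma_i)^6$.
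\end{theorem}

\begin{proof}
\emph{The estimator.}
Let the $T_{ik}$ have density
\[
\pi(t)=\frac{\omega(t)}{B}+3t^2\Big(1-\frac1B\int_0^1\omega(u)\dd u\Big),\qquad 0<t<1 .
\]
The factor in parentheses lies in $[0,1]$, so $\E T^{-2}\le4$. Put $\kappa(t)=\Pr(T>t)/\pi(t)$ and $v(t)=1+B/t$. Then
\begin{equation}\label{eq:v}
1+\kappa(t)\omega(t)/t\le v(t),
\qquad
\|v(T)\|_{L^2}\le1+2B .
\end{equation}
Fix $i$, suppress it where possible, and let $d=A_{ii}$. For $\zeta=\rho+\ii\eta$ and $\zeta'=\rho'+\ii\eta'$, define
\begin{gather*}
g_0(\rho)=f_t(d+t\rho)-\kappa(t)\dot f_t(d+t\rho),
\qquad
g_1(\rho)=\kappa(t)\,t f_t''(d+t\rho),\\
G(t,\zeta,\zeta')=\lambda(\eta,\eta')g_0(\rho)-\Gamma(\eta,\eta')g_1(\rho).
\end{gather*}
With $\zeta_k=\rho_k+\ii\eta_k=e^{-\ii\theta_{ik}}\sum_{j\ne i}A_{ij}w_{jk}$, set
\[
\psi_i=G(T_{i1},\zeta_1,\zeta_2)+G(T_{i2},\zeta_2,\zeta_1),
\qquad
\hat F=\frac1n\sum_i\psi_i .
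\]
This can be computed from \eqref{eq:obs}, because $d+T_{ik}\rho_k=\mu_{ik}$ and $\eta_k=\eta_{ik}$.

\emph{Pointwise bounds.}
By \eqref{eq:family} and \eqref{eq:v}, both $g_0$ and $g_1$ are bounded by $b\,v(t)$ and are $b\,v(t)$-Lipschitz. The weight $\lambda$ lies in $[0,1]$, is $\frac12$-Lipschitz in each argument, and vanishes when $|\eta|\ge1+|\eta'|$. It is locally constant when $\big||\eta|-|\eta'|\big|>1$. Hence $\Lambda(\eta,\eta')=\int_0^\eta\lambda(u,\eta')\dd u$ is bounded by $1+|\eta'|$ and is $1$-Lipschitz in $\eta'$. It follows that $\Gamma=\eta\Lambda$ is bounded by $|\eta|(1+|\eta'|)$, is $2(1+|\eta'|)$-Lipschitz in $\eta$, and is $|\eta|$-Lipschitz in $\eta'$. For every $z\in\mathbb{C}$ we obtain
\begin{align}
|G(t,\zeta,\zeta')|&\le b\,v(t)(1+|\zeta|)(1+|\zeta'|),\label{eq:G0}\\
|G(t,\zeta+z,\zeta')-G(t,\zeta,\zeta')|&\le4b\,v(t)\,|z|\,(1+|\zeta|)(1+|\zeta'|),\label{eq:G1}\\
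|G(t,\zeta,\zeta'+z)-G(t,\zeta,\zeta')|&\le b\,v(t)\,|z|\,(1+|\zeta|).\label{eq:G2}
\end{align}
In \eqref{eq:G1}, the change in $\lambda g_0$ is at most $\frac32b\,v(t)|z|$. The change in $\Gamma g_1$ is the change in $\Gamma$ times the new $g_1$, plus the old $\Gamma$ times the change in $g_1$. It is therefore at most $b\,v(t)|z|(2+|\eta|)(1+|\eta'|)$.

The probe entries are independent and centered, with second moment at most $4$, so $\|\zeta_k\|_{L^2}\le2\sigma_i$. The variables $T_{i1}$, $T_{i2}$, $|\zeta_1|$, $|\zeta_2|$ are independent, so \eqref{eq:G0} gives
\begin{equation}\label{eq:L2}
\|\psi_i\|_{L^2}\le2b_i(1+2B)(1+2\sigma_i)^2 .
\end{equation}

\emph{Conditional unbiasedness.}
Let $\E_i$ integrate over $(w_{i1},w_{i2})$ with all other probe entries fixed, and let $\E_\theta$ integrate over $(\theta_{i1},\theta_{i2})$ alone. As functions of $\theta_{i1}$, the quantities $\rho_1$ and $\eta_1$ have derivatives $\eta_1$ and $-\rho_1$, while $\eta_2$ is constant. Thus
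\[
\frac{\partial}{\partial\theta_{i1}}\Big[\Lambda(\eta_1,\eta_2)f_t'(d+t\rho_1)\Big]
=-\rho_1\lambda(\eta_1,\eta_2)f_t'(d+t\rho_1)+t\,\Gamma(\eta_1,\eta_2)f_t''(d+t\rho_1).
\]
The left side integrates to zero over a period. Therefore $h(t)=\E_\theta[\lambda(\eta_1,\eta_2)f_t(d+t\rho_1)]$ satisfies
\[
h'(t)=\E_\theta\big[\lambda(\eta_1,\eta_2)\dot f_t(d+t\rho_1)+t\,\Gamma(\eta_1,\eta_2)f_t''(d+t\rho_1)\big],
\]
which says that $\E_\theta G(t,\zeta_1,\zeta_2)=h(t)-\kappa(t)h'(t)$.

The function $h$ is continuous on $[0,1]$. Since $|\zeta_1|$ and $|\zeta_2|$ are fixed, $|h'(t)|$ is at most a constant times $\omega(t)/t$, which is integrable. By Fubini's theorem,
\[
\E h(T)-h(0)=\int_0^1\Pr(T>t)h'(t)\dd t=\E[\kappa(T)h'(T)] .
\]
Hence $\E_iG(T_{i1},\zeta_1,\zeta_2)=h(0)=f(d)\,\E_\theta\lambda(\eta_1,\eta_2)$. The same holds with the probes exchanged, and the two weights sum to one. We conclude that, for every matrix,
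\begin{equation}\label{eq:cond}
\E_i\psi_i=f_i(A_{ii}).
\end{equation}

\emph{Covariances.}
We use a leave-two-out argument in the style of \citet{rogers}. Let $Y_i=\psi_i-f_i(A_{ii})$. For $j\ne i$, let $Y_i^j$ be the same quantity computed with $A_{ij}$ replaced by zero. Then $Y_i^j$ does not depend on coordinate $j$ of the probes, and $\E_iY_i=\E_iY_i^j=0$ by \eqref{eq:cond}. Applying $\E_j$ or $\E_i$ first shows that $Y_i^jY_j$, $Y_iY_j^i$, and $Y_i^jY_j^i$ all have mean zero. So $\E Y_iY_j=\E(Y_i-Y_i^j)(Y_j-Y_j^i)$, and
\begin{equation}\label{eq:var}
n^2\Var\hat F\le\sum_i\E Y_i^2+\sum_i\sum_{j\ne i}\E(Y_i-Y_i^j)^2 .
\end{equation}

Write $\zeta_k=\zeta_k^0+z_k$, where $z_k=e^{-\ii\theta_{ik}}A_{ij}w_{jk}$. By \eqref{eq:G1} and \eqref{eq:G2},
\[
|G(T_{i1},\zeta_1,\zeta_2)-G(T_{i1},\zeta_1^0,\zeta_2^0)|
\le4b\,v(T_{i1})|z_1|(1+|\zeta_1^0|)(1+|\zeta_2|)+b\,v(T_{i1})|z_2|(1+|\zeta_1^0|).
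\]
Within each term the factors are independent, and $\|z_k\|_{L^2}\le2|A_{ij}|$. Treating the other half of $\psi_i$ in the same way gives
\[
\|Y_i-Y_i^j\|_{L^2}\le20\,b_i(1+2B)(1+2\sigma_i)^2|A_{ij}| .
\]
Insert this and \eqref{eq:L2} into \eqref{eq:var}, and use $4+400\sigma_i^2\le100(1+2\sigma_i)^2$.
\end{proof}

Theorem~\ref{thm:main} is the case $f_{i,t}=f_i$ and $\omega(t)=t^2$. Here $B=1$, $\pi(t)=3t^2$, and $t\kappa(t)=(1-t^3)/(3t)$, so the estimator is \eqref{eq:psi}.

\section{Proof of the upper bounds in Theorem~\ref{thm:minimax}}\label{app:upper}

The bound for ridge regression is Corollary~\ref{cor:alo}. For the H\"older classes we use only that $\sigma_i\le1$.

Fix a smooth even probability density $\chi$ supported on $[-1,1]$, and let $f_t(x)=\int f(x-tu)\chi(u)\dd u$. Suppose that $f$ is continuous, that $|f|\le1$, and that on every interval $[x-t,x+t]$ it is within $\omega(t)$ of an affine function. Each of the six scaled quantities in \eqref{eq:family} has the form $|\int f(x-tu)\tilde\chi(u)\dd u|$ for a fixed bounded kernel $\tilde\chi$ on $[-1,1]$. The last four vanish when $f$ is affine, since then $f_t=f$. Thus \eqref{eq:family} holds with an absolute constant $b$.

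For $s>1$, Taylor's theorem allows $\omega(t)=t^{\min\{s,2\}}$, and $B$ is finite. Theorem~\ref{thm:general} gives variance $C_s/n$, and we average $\lfloor m/4\rfloor$ runs.

For $s\le1$, let $\tau=n^{-1/2}$ and let $\bar f_i$ be the mollification of $f_i$ at scale $\tau$. Then $\bar f_i\in\mathcal{F}_s$, $|\bar f_i''|\le C\tau^{s-2}$, and $|f_i-\bar f_i|\le\tau^s$. For $\bar f_i$ we may take $\omega(t)=C\min\{t^s,\tau^{s-2}t^2\}$. This gives $B\le C\log n$ if $s=1$, and $B\le C_sn^{(1-s)/2}$ if $s<1$. Four products therefore estimate $\frac1n\sum_i\bar f_i(A_{ii})$ without bias, with variance at most $C(\log n)^2/n$ or $C_sn^{-s}$, respectively. A fifth product reads $A_{II}$ for a uniformly random index $I$. Then $(f_I-\bar f_I)(A_{II})$ is unbiased for the remainder and has variance at most $n^{-s}$. We average $\lfloor m/5\rfloor$ runs. \qed

\section{Proofs of the lower bounds}\label{app:lower}

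\subsection{Reduction to noisy measurements of a diagonal}

Let $\mW$ be symmetric with independent centered Gaussian entries on and above the diagonal, of variances $2/n$ and $1/n$, respectively. Let $\mD$ be an independent diagonal matrix with i.i.d.\ entries $D_i$, drawn from one of two priors $\pi_0$ and $\pi_1$. Our instances are
\[
\mA=\tfrac12\mI+\tfrac1{20}(\mD+\mW).
\]
All our priors give $\|\mD\|\le2$ with probability tending to one. Since $\|\mW\|\to2$ in probability, we then have $\mA\in\mathcal{A}$ with probability tending to one. Products with $\mA$ and with $\mD+\mW$ are equivalent.

In the H\"older problems we specify one function $f$, and the target is $F=\frac1n\sum_if(D_i+W_{ii})$. In each case $x\mapsto f(20x-10)/C_s$ belongs to $\mathcal{F}_s$, so this changes only constants.

In the ridge problem we count $\widehat\vy=\mA\mathbf{1}$ as one extra product. Let $N_i=\sum_{j\ne i}W_{ij}$. The vector $(N_i)$ is Gaussian, is independent of $\mD$ and of the diagonal of $\mW$, and has variances $1-1/n$ and covariances $1/n$. The residuals and the target are
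\begin{equation}\label{eq:ridge}
y_i-\hat y_i=1-A_{ii}-\frac{N_i}{20},
\qquad
R_{\mathrm{LOO}}=\frac1n\sum_i\Big(1-\frac{N_i}{10-D_i-W_{ii}}\Big)^2 .
\end{equation}
Since $\frac1n\sum_iN_i^4\to3$ in probability, the condition on the residuals also holds with probability tending to one.

\begin{lemma}\label{lem:sim}
Consider an algorithm that makes $m<n$ products with $\mD+\mW$. There is an algorithm that adaptively chooses orthonormal $\vv_1,\dots,\vv_m$, observes only
\[
\mathbf{z}_k=\mD\vv_k+n^{-1/2}\vg_k,\qquad \vg_k\sim\mathcal{N}(0,\mI)\text{ independent},
\]
and has the same output distribution for every fixed $\mD$. The $\vv_k$ are the Gram--Schmidt orthonormalization of the queries.
\end{lemma}

\begin{proof}
By linearity we may assume that the queries are orthonormal. For a unit vector $\vv$, rotation invariance shows that $\mW\vv\sim\mathcal{N}(0,(\mI+\vv\vv^\top)/n)$. It also shows that the compression of $\mW$ to $\vv^\perp$ is an independent matrix of the same kind, with the same entry variances. Let $\bm{\Pi}$ project onto the orthogonal complement of $\vv_1,\dots,\vv_{k-1}$. By induction, given the earlier replies, $\bm{\Pi}(\mD+\mW)\vv_k$ has the law of $\bm{\Pi}\mathbf{z}_k+n^{-1/2}\xi_k\vv_k$ for a fresh $\xi_k\sim\mathcal{N}(0,1)$. The rest of the reply is determined by the earlier replies, because the matrix is symmetric.
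\end{proof}

Let $\mathcal{T}$ be the transcript of the new algorithm, including its internal randomness, and let $\mathbb{P}_0$ and $\mathbb{P}_1$ be its laws under the two priors. We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Suppose that $\mathrm{TV}(\mathbb{P}_0,\mathbb{P}_1)\le\frac14$. Suppose also that under $\pi_a$ the target equals $F_a+o_P(\Delta)$, where $F_0,F_1$ are deterministic and $\Delta=|F_1-F_0|>0$. Then for large $n$, the mean squared error on some admissible instance is at least $\Delta^2/64$.
\end{lemma}

\begin{proof}
The events $|\hat F-F_a|<\Delta/2$ are disjoint, so for one value of $a$ we have $\mathbb{P}_a(|\hat F-F_a|\ge\Delta/2)\ge\frac38$. By Lemma~\ref{lem:sim}, this also holds in the original experiment. Discarding events of vanishing probability, with probability at least $\frac14$ the instance is admissible and the error is at least $\Delta/4$.
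\end{proof}

By Pinsker's inequality, the first hypothesis holds if $\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_1)\le\frac18$. To bound this divergence, define
\[
P_i=n\sum_kv_{ik}^2,
\qquad
M_i=\sqrt n\sum_kv_{ik}g_{ik},
\qquad
S_i=n\sum_kv_{ik}z_{ik}=P_iD_i+M_i .
\]
We have $\sum_iP_i=nm$. Also $\E M_i^2=\E P_i$, because $M_i$ is a sum of martingale differences. Up to a factor that does not involve $\mD$, the likelihood of $\mathcal{T}$ is $\prod_i\exp(S_iD_i-P_iD_i^2/2)$. The posterior is thus a product measure, even when the queries are adaptive.

Suppose that $\pi_1=(1+h)\pi_0$ with $|h|\le\frac12$, and let $H_i=\E_0[h(D_i)\mid\mathcal{T}]$. Then $\mathrm{d}\mathbb{P}_1/\mathrm{d}\mathbb{P}_0=\prod_i(1+H_i)$ and $\E_0H_i=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_1)\le\sum_i\E_0H_i^2 .
\end{equation}

\subsection{Lower bounds in Theorem~\ref{thm:minimax}}

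\paragraph{The case $s\ne1$.}
Take $\mD=0$ or $\mD=\varepsilon\mI$, with $\varepsilon=\frac12(n(m+1))^{-1/2}$. By the chain rule, $m+1$ observations have divergence $n\varepsilon^2(m+1)/2=\frac18$. Let $f(x)=\tau^s\sin(x/\tau)$, with $\tau=1$ if $s>1$ and $\tau=n^{-1/2}$ if $s<1$. The means of $F$ differ by
\[
\Delta=\tau^s\sin(\varepsilon/\tau)\,e^{-1/(n\tau^2)}\asymp\tau^{s-1}\varepsilon .
\]
The standard deviation of $F$ is at most $\sqrt2\,\tau^{s-1}/n=o(\Delta)$. Lemma~\ref{lem:lecam} gives the bound $c\,\tau^{2s-2}/(nm)$, as claimed.

\paragraph{Ridge regression.}
Use the same priors. Write $e_i=y_i-\hat y_i$ and $u=\frac12-D_1/20$. On $\mathcal{A}$,
\[
(1-A_{ii})^{-2}=u^{-2}+\frac{W_{ii}}{10u^3}+O(W_{ii}^2).
\]
By \eqref{eq:ridge}, $e_i=e_i^0-W_{ii}/20$, where $e_i^0=u-N_i/20$ is independent of the diagonal of $\mW$. Hence $\frac1n\sum_i(e_i^0)^2W_{ii}$ is centered with variance $O(n^{-2})$. The terms $(e_i^2-(e_i^0)^2)W_{ii}$ and $e_i^2W_{ii}^2$ have expected absolute value $O(1/n)$. It follows that
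\[
\frac{R_{\mathrm{LOO}}}{\frac1n\sum_ie_i^2}=u^{-2}+O_P(1/n).
\]
The two values of $u^{-2}$ differ by order $\varepsilon$, so Lemma~\ref{lem:lecam} gives the bound $c/(nm)$ for estimating this ratio. Its denominator is known to the algorithm and is at least $\frac1{16}$ on $\mathcal{A}$, so the same bound holds for $R_{\mathrm{LOO}}$.

\paragraph{The case $s=1$.}
Let $L=\lfloor\log_4\sqrt{n/m}\rfloor\asymp\log n$, let $\tau_l=4^{-l}m^{-1/2}$ for $1\le l\le L$, and let $\varepsilon=\frac1{11}(nm)^{-1/2}$. Under $\pi_0$, let $D=\sum_l\tau_la_l$, where the digits $a_l$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Two digit strings that first differ at position $l$ give points at least $\tau_l/3$ apart. So $D$ determines its digits, and we can define
\[
f(D)=\sum_l\tau_la_l^2,
\qquad
h(D)=\varepsilon\sum_l\frac{2a_l^2-1}{\tau_l} .
\]
The values of $f$ at two such points differ by at most $4\tau_l/3$. Hence $f$ extends to a $4$-Lipschitz function on $\R$ that is bounded by one. Also $\E_0h=0$, and $\tau_L\ge n^{-1/2}$ gives $|h|\le\frac43\varepsilon\sqrt n\le\frac12$. Let $\pi_1=(1+h)\pi_0$.

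We first check that the targets are separated. Independence of the digits gives $\E_0[h(D)f(D)]=\varepsilon L/2$. Adding $W_{ii}$ to the argument of $f$ changes this by at most $\frac43\varepsilon\sqrt n\cdot4\sqrt{2/n}\le8\varepsilon$. Thus the means of $F$ differ by $\Delta\ge\varepsilon(L/2-8)$. Under either prior, the standard deviation of $F$ is at most $4\sqrt{(1/m+2/n)/n}=O(\varepsilon)=o(\Delta)$.

It remains to bound \eqref{eq:kl}. Under $\pi_0$, condition on $\mathcal{T}$ and on all digits of $D_i$ except $a_l$. The posterior weight of a value $a$ for this digit is proportional to its prior weight times $\exp(ua-P_i\tau_l^2a^2/2)$, where
\[
u=\tau_l\big(S_i-P_i(D_i-\tau_la_l)\big)=\tau_l(M_i+P_i\tau_la_l).
\]
The conditional mean of $2a_l^2-1$ is therefore $\tanh(\frac12\log\cosh u-\frac14P_i\tau_l^2)$, whose absolute value is at most $\min\{1,(u^2+P_i\tau_l^2)/4\}$. Let $V_i=M_i^2+P_i$. If $P_i\tau_l^2\le1$, then $u^2\le2\tau_l^2V_i$. In all cases, then, the absolute value is at most $\min\{1,\tau_l^2V_i\}$. Summing two geometric series gives
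\[
|H_i|\le\varepsilon\,\E_0\Big[\sum_l\min\{\tau_l^{-1},\tau_lV_i\}\Bigm|\mathcal{T}\Big]\le\tfrac83\,\varepsilon\,\E_0\big[\sqrt{V_i}\bigm|\mathcal{T}\big].
\]
By Jensen's inequality and $\E_0V_i=2\E_0P_i$, the divergence is at most $15\varepsilon^2nm<\frac18$. Lemma~\ref{lem:lecam} gives the bound $cL^2/(nm)$. \qed

\subsection{Proof of Theorem~\ref{thm:rad}}

Let $m'=m$ in part (a) and $m'=m+1$ in part (b). The queries form an $n\times m'$ sign matrix. Since $m'=o(n)$, its least singular value is at least $\sqrt n/2$ with probability tending to one \citep[Theorem~4.6.1]{vershynin}. The column $\mathbf{1}$ in part (b) causes no difficulty, because random sign changes of the rows make all entries independent and preserve the singular values. On this event, the projection onto the span of the queries has diagonal entries at most $4m'/n$, so $P_i\le4m'$ for every $i$. We bound the total variation distance conditionally on such queries. The remaining queries contribute $o(1)$.

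\paragraph{Part (a).}
Let $\pi_0=\mathcal{N}(0,1/\log n)$ and $k=4\sqrt m\log n$. Take $f(x)=k^{-s}\sin(kx)$, $h(x)=\frac12\sin(kx)$, and $\pi_1=(1+h)\pi_0$. Under $\pi_0$, the posterior of $D_i$ is Gaussian with precision $P_i+\log n\le5m\log n$. Hence
\[
|H_i|\le\tfrac12\exp\Big(-\frac{k^2}{10m\log n}\Big)\le n^{-8/5},
\]
and \eqref{eq:kl} tends to zero. The means of $F$ differ by
\[
\Delta=\tfrac12k^{-s}e^{-k^2/n}\,\E_0\sin^2(kD)=\big(\tfrac14+o(1)\big)k^{-s},
\]
while its standard deviation is at most $k^{-s}/\sqrt n$. Lemma~\ref{lem:lecam} gives the claim.

\paragraph{Part (b).}
Let $k=\lfloor\frac\gamma8\log n\rfloor$. Under $\pi_0$, let $D=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$. Take $h(D)=\frac12\cos(k\vartheta)$ and $\pi_1=(1+h)\pi_0$. The moment differences $\delta_j=\E_0[h(D)D^j]$ lie in $[0,\frac12]$ and vanish for $j<k$, and $\delta_k=2^{-k-1}$.

Dropping $W_{ii}$ from \eqref{eq:ridge} changes $R_{\mathrm{LOO}}$ by $O_P(n^{-1/2})$. What remains has variance $O(1/n)$, since the $D_i$ are independent and the covariance of $(N_i)$ has norm at most $2$. So under $\pi_a$,
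\[
R_{\mathrm{LOO}}=1+\E_a(10-D)^{-2}+O_P(n^{-1/2}).
\]
Expanding in powers of $D$ gives
\[
\Delta=\sum_{j\ge k}\frac{(j+1)\delta_j}{10^{j+2}}\ge\frac{20^{-k}}{200}\ge\frac{n^{-3\gamma/8}}{200},
\]
so the fluctuation is $o_P(\Delta)$.

Given the queries, the statistics $S_i/\sqrt{P_i}\sim\mathcal{N}(\sqrt{P_i}D_i,1)$ are sufficient and independent. The difference between the two marginal densities of the $i$th statistic is the standard normal density times $\sum_j\delta_jP_i^{j/2}\mathrm{He}_j(x)/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By Cauchy--Schwarz and orthogonality, its $L^1$ norm is at most
\[
\Big(\sum_{j\ge k}\frac{P_i^j}{j!}\Big)^{1/2}\le\Big(\frac{eP_i}{k}\Big)^{k/2}\le n^{-2},
\]
provided that $c_\gamma$ is small enough, since $P_i\le8c_\gamma\log n$. Summing over $i$, the total variation distance tends to zero. Lemma~\ref{lem:lecam} gives mean squared error at least $\Delta^2/64$, which exceeds $n^{-\gamma}$ for large $n$. \qed

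\end{document}
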